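# Simultaneous Well-Posedness by Perturbations: The Critical Number of Parameters in $\ell_q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one small linear perturbation, independent of the parameter, makes a whole $d$-parameter family of variational problems well-posed by perturbations. In $\ell_q$, $1<q<\infty$, we find the exact thresholds. Consider lower-semicontinuous minimization problems which are uniformly semiconcave in the parameter and stay bounded from below under small linear perturbations. If $d(q-1)<2$, a generic such perturbation works for every value of the parameter. For coercive maximal monotone inclusions whose right-hand side is affine in the parameter, a generic perturbation works for almost every value if $d(q-1)<1$. At and above the respective thresholds, we construct families in which almost every member is ill-posed, whatever the perturbation. In an infinite-dimensional Hilbert space, minimization problems therefore admit exactly one parameter, whereas monotone inclusions and the fixed-point problems for their resolvents admit none.

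**Key Words.** Well-posedness, variational principles, parametric optimization, maximal monotone operators, fixed points, asymptotic smoothness.

## 1. Introduction

Well-posedness by perturbations was introduced for minimization by Zolezzi (Ref. 1). Lemaire, Ould Ahmed Salem, and Revalski (Ref. 2) extended it to inclusion and fixed-point problems, without requiring uniqueness of the solution. They related the three notions and used them to prove the convergence of staircase methods.

A single problem can usually be made well-posed by an arbitrarily small linear perturbation. In reflexive spaces, this follows from the variational principles of Ekeland–Lebourg and Stegall (Refs. 3–4) for minimization, and from Kenderov's theorem (Ref. 5) for monotone inclusions. By the Baire theorem, one perturbation serves countably many problems. A perturbation scheme, however, typically contains a continuum of problems. Can one perturbation serve all of them?

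Uniqueness cannot be achieved: minimizing $(p-y)x$ on $[-1,1]$ gives several solutions at $p=y$. So the notion of Ref. 2 is the appropriate one. We show that the answer depends on the number $d$ of parameters, and that it separates minimization from inclusion. For $\ell_q$, $1<q<\infty$, and under the hypotheses of Section 2, the results are as follows.

| Problems | A generic perturbation gives well-posedness | Some family stays ill-posed almost everywhere under every perturbation |
|---|---|---|
| Minimization | at every parameter, if $d(q-1)<2$ | if $d(q-1)\ge2$ |
| Monotone inclusion, fixed points of resolvents | at almost every parameter, if $d(q-1)<1$ | if $d(q-1)\ge1$ |

The positive result for minimization needs no convexity in the unknown, so it is also an existence theorem.

Let us compare this with earlier work. In the parametric variational principles of Georgiev and of Deville and Procházka (Refs. 6–7), the perturbation varies with the parameter. The same is true, in effect, of the results on Fréchet differentiability along typical $C^1$ surfaces in Lindenstrauss, Preiss, and Tišer (Ref. 8). There too, asymptotic smoothness of the norm governs the admissible dimension.

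On the negative side, Matoušek and Matoušková (Refs. 9–10) constructed norms on separable infinite-dimensional superreflexive spaces which are Fréchet differentiable only on an Aronszajn null set. Their method gives counterexamples when there are many parameters. We borrow their idea of displacing the $k$th point of a dense sequence in the $k$th coordinate direction. The critical value of $d$, and the smaller threshold for inclusions, require a further construction (Lemma 3.1). We also use Minty's parametrization (Ref. 11), in a counting argument like Dudley's (Ref. 12), and skew-symmetric games, in the spirit of Krauss (Ref. 13).

Throughout, $X$ is a reflexive real Banach space and $1/q+1/q'=1$. A residual set is one containing a dense $G_\delta$ set. We say that $X$ has **property $(\mathrm A_q)$** if, for some constant $C_X$,

$$\limsup_n\|y+h_n\|^{q'}\le\|y\|^{q'}+C_X\limsup_n\|h_n\|^{q'}$$

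whenever $y\in X^*$ and $h_n\to0$ weakly in $X^*$. The space $\ell_q$ has this property with $C_X=1$. Every space with modulus of convexity of power type $q$ has it too, since its dual satisfies

$$\|y+h\|^{q'}\le\|y\|^{q'}+\langle h,x_y\rangle+C\|h\|^{q'},$$

where $x_y$ is the derivative of $\|\cdot\|^{q'}$ at $y$ (Ref. 14). This covers Hilbert spaces, with $q=2$, and $L_r$, $1<r<\infty$, with $q=\max\{r,2\}$.

Section 2 contains the two variational principles and Section 3 proves their sharpness. Section 4 treats fixed-point problems and gives applications.

## 2. Simultaneous Well-Posedness by Perturbations

We recall the definitions of Ref. 2. Let $S(p)$ be the solution set of the problem with parameter $p$, and let $p_n\to p$. A sequence $\{x_n\}$ is asymptotically solving if

$$\tilde f(x_n,p_n)-\inf\tilde f(\cdot,p_n)\to0,\qquad \operatorname{dist}(0,\tilde A(x_n,p_n))\to0,\qquad\text{or}\qquad\|x_n-\tilde F(x_n,p_n)\|\to0,$$

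for minimization, inclusion, or fixed-point problems, respectively.

**Definition 2.1.** The problem with parameter $p$ is well-posed by perturbations if $S(p)\neq\emptyset$ and $\operatorname{dist}(x_n,S(p))\to0$ for all such sequences.

We call a subset of $X$ **$\epsilon$-large** if it cannot be covered by finitely many closed balls of radius $5\epsilon$.

**Lemma 2.1.** Let $C_1\supset C_2\supset\cdots$ be bounded $\epsilon$-large sets. Then there are a weakly convergent sequence $x_n\in C_n$ and a weakly null sequence $h_n\in X^*$ such that $\|h_n\|\le1$ and $\langle h_n,x_n\rangle\ge\epsilon$.

**Proof.** Choose $x_n\in C_n$ with mutual distances greater than $5\epsilon$. Passing to a subsequence, assume that $x_n\to\bar x$ weakly and $\|x_n-\bar x\|\ge5\epsilon/2$. Let $g_n$ be a unit functional norming $x_n-\bar x$. We may assume that $g_n\to g$ weakly. Then $h_n=(g_n-g)/2$ satisfies $\langle h_n,x_n\rangle=\|x_n-\bar x\|/2+o(1)$. Discard finitely many terms. □

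### 2.1. Minimization Problems

Let $P\subset\mathbb R^d$ and $U\subset X^*$ be nonempty open convex sets. Let $\tilde f:X\times P\to\mathbb R\cup\{+\infty\}$ satisfy the following conditions:

- **(H1)** the functions $\tilde f(\cdot,p)$ are lower semicontinuous and have the same nonempty domain $D$;
- **(H2)** for some constant $C$, all the functions $p\mapsto\tilde f(x,p)-C|p|^2$, $x\in D$, are concave;
- **(H3)** $V(y,p):=\inf_x\{\tilde f(x,p)-\langle y,x\rangle\}>-\infty$ on $U\times P$.

**Theorem 2.1.** Assume $(\mathrm A_q)$, (H1)–(H3), and $d(q-1)<2$. Then there is a residual set of $y\in U$ such that, for **every** $p\in P$, the minimization of $\tilde f(\cdot,p)-y$ is well-posed by perturbations and has a compact solution set.

**Proof.** Subtracting $C|p|^2$, we may assume that $\tilde f(x,\cdot)$ is concave. Then $V$ is finite, concave, and upper semicontinuous, hence continuous.

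Let $x$ be a $1$-minimizer for $(y,p)$, and let $\xi$ be a supergradient of $\tilde f(x,\cdot)$ at $p$. Then

$$V(y',p')\le V(y,p)+1-\langle y'-y,x\rangle+\xi\cdot(p'-p)\qquad\text{on }U\times P.$$

So such pairs $(x,\xi)$ are bounded, locally uniformly in $(y,p)$.

*Step 1. Reduction.* Let $C(y,p,\delta)$ be the set of all $\delta$-minimizers of the problems $(y',p')$ with $\|y'-y\|<\delta$ and $|p'-p|<\delta$. Put

$$Z_\epsilon=\{(y,p):C(y,p,\delta)\text{ is }\epsilon\text{-large for every }\delta>0\}.$$

This set is closed in $U\times P$.

If $(y,p)$ lies in no $Z_\epsilon$, every asymptotically solving sequence $\{x_n\}$ is relatively compact. Its cluster points are solutions, by lower semicontinuity and the inequality

$$\tilde f(x_n,p)\le\tilde f(x_n,p_n)+\xi_n\cdot(p-p_n),$$

in which the supergradients $\xi_n$ are bounded. So the conclusion holds at $(y,p)$.

It remains to show that, for $\epsilon>0$ and compact $K\subset P$, the relatively closed set

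$$\{y\in U:(y,p)\in Z_\epsilon\text{ for some }p\in K\}$$

has empty interior. Suppose that it contains a closed ball $B(y_0,r)$. Decreasing $r$, we may assume that $V$ and the above pairs $(x,\xi)$ are bounded when $\|y-y_0\|\le2r$ and $\operatorname{dist}(p,K)\le2r$.

*Step 2. A long sequence of perturbations.* For small $\lambda>0$, put

$$M=\lfloor(r/\lambda)^{q'}/(C_X+1)\rfloor.$$

For $0\le k<M$, we construct $p_k$ within distance $r$ of $K$, an $(\epsilon\lambda/4)$-minimizer $x_k$ for $(y_k,p_k)$, and $y_{k+1}=y_k+\lambda h_k$, so that

$$\langle h_k,x_k\rangle\ge\epsilon,\qquad|\langle h_k,x_i\rangle|\le\frac{\epsilon}{4M}\quad(i<k),\qquad\|h_0+\dots+h_k\|^{q'}\le(C_X+1)(k+1).$$

The last inequality keeps each $y_k$ in $B(y_0,r)$. Hence, at step $k$, there is $p\in K$ with $(y_k,p)\in Z_\epsilon$. Apply Lemma 2.1 to the sets $C(y_k,p,1/n)$, $n$ large. By weak nullity, $(\mathrm A_q)$, and the continuity of $V$, a sufficiently late term has all the required properties.

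Let $\xi_k$ be a supergradient of $\tilde f(x_k,\cdot)$ at $p_k$. For $k<l<M$, we have $\langle y_l-y_k,x_k\rangle\ge3\epsilon\lambda/4$. Testing the problem $(y_l,p_l)$ with $x_k$ gives

$$V(y_l,p_l)\le V(y_k,p_k)+\xi_k\cdot(p_l-p_k)-\epsilon\lambda/2.\tag{1}$$

*Step 3. Counting.* The points $s_k=p_k-\xi_k$ lie in a bounded set independent of $\lambda$. Cover it by $O(\lambda^{-d/2})$ balls of radius $(\epsilon\lambda/2)^{1/2}$. Fix one of them, with center $s$, and put

$$v_k=V(y_k,p_k)-|p_k-s|^2/2.$$

If $s_k$ lies in this ball and $l>k$, then (1) gives

$$v_l-v_k\le(s-s_k)\cdot(p_l-p_k)-\frac{|p_l-p_k|^2}{2}-\frac{\epsilon\lambda}2\le\frac{|s-s_k|^2}2-\frac{\epsilon\lambda}2\le-\frac{\epsilon\lambda}4.$$

The $v_k$ are bounded independently of $\lambda$, so each ball contains $s_k$ for $O(1/\lambda)$ indices $k$. Thus $M=O(\lambda^{-1-d/2})$. Letting $\lambda\to0$ gives $q'\le1+d/2$, that is, $d(q-1)\ge2$. This is a contradiction. □

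### 2.2. Inclusion Problems

An operator $A:X\rightrightarrows X^*$ is coercive if $\inf_{y\in Ax}\langle y,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. This holds when its domain is bounded. A coercive maximal monotone operator is surjective, and its inverse is bounded on bounded sets. Adding a continuous linear monotone operator preserves maximal monotonicity (Ref. 15).

**Theorem 2.2.** Assume $(\mathrm A_q)$ and $d(q-1)<1$. Let $A$ be coercive and maximal monotone, and let $L:\mathbb R^d\to X^*$ be linear. Then there is a residual set of $y\in X^*$ such that, for **almost every** $p\in\mathbb R^d$, the inclusion

$$0\in Ax-y-Lp\tag{2}$$

is well-posed by perturbations and has a compact solution set.

**Proof.** Let $Z_\epsilon$ be the closed set of those $v\in X^*$ for which $A^{-1}(B(v,\delta))$ is $\epsilon$-large for every $\delta>0$. The graph of $A$ is closed, so, as before, the conclusion holds when $y+Lp$ lies in no $Z_\epsilon$.

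Fix $\epsilon>0$ and a closed ball $K\subset\mathbb R^d$. By Fatou's lemma, the set

$$\{y:\operatorname{meas}\{p\in K:y+Lp\in Z_\epsilon\}\ge\epsilon\}$$

is closed. It suffices to show that it contains no ball $B(y_0,r)$. Suppose that it does. The constants below are independent of $y\in B(y_0,r)$ and of $\rho\in(0,1)$.

*Step 1. Discretization.* The points $p+L^*x$, with $p\in K$ and $y+Lp\in Ax$, lie in a fixed bounded set. Cover it by $N=O(\rho^{-d})$ balls $B(s_i,\rho)$. Call $x$ a *witness* for $(y,i)$ if, for some $p\in\mathbb R^d$,

$$\operatorname{dist}(y+Lp,Ax)\le\rho^2,\qquad|p+L^*x-s_i|\le2\rho.$$

Since $A+LL^*$ is coercive and maximal monotone, witnesses always exist and their norms are at most a constant $R$.

Let $x,x'$ be witnesses for $(y,i)$ and $(y',i)$. Monotonicity and the inequality $a\cdot b\le|a+b|^2/4$ give

$$\langle y'-y,x'-x\rangle\ge-(p'-p)\cdot L^*(x'-x)-4R\rho^2\ge-C_1\rho^2,\qquad C_1=4+4R.\tag{3}$$

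Fix $y$. For each $p\in K$ with $y+Lp\in Z_\epsilon$, apply Lemma 2.1 to the sets $A^{-1}(B(y+Lp,1/n))$. The weak limit $\bar x(p)$ solves (2). By monotonicity, $s(p)=p+L^*\bar x(p)$ satisfies $|s(p)-s(p')|\ge|p-p'|$.

Call $i$ *active* if $B(s_i,\rho)$ contains some $s(p)$. Each index accounts for a set of parameters of diameter at most $2\rho$. So at least $\beta N$ indices are active, for a constant $\beta>0$. For an active $i$, the late terms of the corresponding sequence from Lemma 2.1 are witnesses for $(y,i)$.

*Step 2. One move.* We claim that, given $y\in B(y_0,r)$ and $v\in X^*$, there are witnesses $x_i$ for $(y,i)$, $1\le i\le N$, and $v'\in X^*$ such that

$$\frac1N\sum_i\langle v'-v,x_i\rangle\ge\frac{\beta\epsilon}2,\qquad\|v'\|^{q'}\le\|v\|^{q'}+(C_X+1)N.\tag{4}$$

Take arbitrary witnesses for the inactive indices, and put $\eta=\beta\epsilon/(4N)$. Treat the active indices in turn. For each, choose a term $(x_i,h_i)$ of its sequence so late that:

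- $h_i$ has absolute value at most $\eta$ on all earlier witnesses and on the weak limits belonging to the active indices;
- all earlier functionals have absolute value at most $\eta$ on $x_i-\bar x_i$, where $\bar x_i$ is the weak limit;
- adding $h_i$ to the sum of $v$ and the earlier functionals increases the $q'$th power of its norm by at most $C_X+1$.

Then $|\langle h_i,x_j\rangle|\le2\eta$ for $i\ne j$, and $v'=v+\sum h_i$ satisfies (4).

*Step 3. Iteration.* Start from $y_0$ and $v_0=0$. As long as $y_k\in B(y_0,r)$, apply (4) to $(y_k,v_k)$. This gives witnesses $x_{k,i}$ and a functional $v_{k+1}$. Put

$$y_{k+1}=y_k+\lambda v_{k+1},\qquad\lambda=4C_1\rho^2/(\beta\epsilon).$$

By (3) and (4), the quantity $N^{-1}\sum_i\langle v_k,x_{k,i}\rangle$ increases by at least $\beta\epsilon/4$ at each step. So, if $y_0,\dots,y_M$ lie in the ball, then

$$M\beta\epsilon/4\le R\,((C_X+1)MN)^{1/q'},$$

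which gives $M\le C_2N^{q-1}$ for a constant $C_2$.

Now take $M=\lfloor C_2N^{q-1}\rfloor+1$. For $k\le M$,

$$\|y_k-y_0\|\le\lambda M((C_X+1)MN)^{1/q'}=O(\rho^2N^{2(q-1)})=O(\rho^{2-2d(q-1)}).$$

For small $\rho$, all of $y_0,\dots,y_M$ therefore lie in the ball, a contradiction. □

## 3. Sharpness of the Thresholds

**Theorem 3.1.** Let $X$ contain a complemented subspace isomorphic to $\ell_q$, $1<q<\infty$.

**(a)** If $d(q-1)\ge2$, there are a proper lower-semicontinuous convex function $f$ with bounded domain and a linear map $L:\mathbb R^d\to X^*$ with the following property. For every $y\in X^*$, the minimization of $f-y-Lp$ fails to be well-posed by perturbations for almost every $p$.

**(b)** If $d(q-1)\ge1$, there are a maximal monotone operator $A$ with bounded domain and a linear map $L:\mathbb R^d\to X^*$ with the following property. For every $y\in X^*$, the inclusion (2) fails to be well-posed by perturbations for almost every $p$.

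In both cases, the failure occurs already for the constant sequence $p_n=p$.

We prove the two parts together. Put $m=0$ for (a) and $m=1$ for (b), so that

$$d(m+1)(q-1)\ge2.\tag{5}$$

Let $B$ be the closed unit ball of $\ell_q$, and let $e^k$ denote the unit vectors of both $\ell_q$ and $\ell_{q'}$.

### 3.1. An Auxiliary Monotone Mapping

**Lemma 3.1.** There are a bounded continuous map $\Lambda:B\to\ell_{q'}$, a function $K:B\times B\to\mathbb R$, and positive constants $\epsilon_0,C_0,\gamma_1,\gamma_2,\dots$ with the following properties, where

$$G(z,z'):=K(z',z)-\langle\Lambda z,z'-z\rangle.$$

**(i)** $K(z',z)=-K(z,z')$, and the functions $K(\cdot,z')$, $z'\in B$, are equicontinuous at each point. If $m=0$, then $K(z',z)=c(z')-c(z)$ for some function $c$.

**(ii)** $G(z,z')\ge\gamma_j|z_j-z_j'|^{2q+2}$ for every $j$.

**(iii)** $\Lambda(B)$ contains every $y$ with $\|y\|<1/5$.

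**(iv)** Let $y=\Lambda z$. Let $I(z)$ be the set of those $k$ for which $G(z,z')\le\epsilon_0|y_k|$ for some $z'\in B$ supported in $\{1,\dots,k-1\}$. Then

$$\sum_{k\in I(z)}|y_k|^{d/2}\le C_0.$$

**Proof.** *Step 1. Definitions.* Let $\kappa\in(0,1/6]$, to be fixed in Step 2. For $|t|\le1$ and $E\ge0$, put

$$F(t,E)=E+|t|^q(1+\kappa\mu^3),\qquad\mu=(1-E/|t|^{q-1})_+,$$

with $\mu=0$ when $t=0$. The partial derivatives of $F$ are $F_E=1-\theta$ and $F_t=|t|^{q-2}t\,\psi$, where

$$\theta=3\kappa|t|\mu^2\in[0,1/2],\qquad\psi=q(1+\kappa\mu^3)+3\kappa(q-1)\mu^2(1-\mu)\in[q,2q].$$

Both derivatives are continuous, and they are $C^1$ where $t\ne0$.

For finitely supported $z\in B$, define $c_j=0$ beyond the support, and recursively

$$c_j=F(z_j,c_{j+1}).$$

By the bounds on $F_E$ and $F_t$ and Hölder's inequality, the functions $c_j$ are Lipschitz. So they extend to $B$. Writing $w_j=|z_j|^q$, we have

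$$w_j\le c_j-c_{j+1}\le2w_j,\qquad\sum_{i\ge j}w_i\le c_j\le2\sum_{i\ge j}w_i.\tag{6}$$

Let $\mu_j,\theta_j,\psi_j$ be the values of $\mu,\theta,\psi$ at $(z_j,c_{j+1})$. Note that

$$\mu_j>0\quad\Longrightarrow\quad c_{j+1}<|z_j|^{q-1}\ \text{ and }\ c_j\le3|z_j|^{q-1}.\tag{7}$$

Define

$$r_1=1,\qquad r_{j+1}=(1-\theta_j)r_j,\qquad(\Lambda z)_j=c_j^m\,r_j\,\psi_j\,|z_j|^{q-2}z_j,$$

with $c_j^0=1$. By the chain rule, $(\Lambda z)_j=c_j^m\,\partial c_1/\partial z_j$. Each coordinate of $\Lambda$ is continuous, and $|(\Lambda z)_j|\le4q|z_j|^{q-1}$. Hence $\Lambda$ is bounded and norm continuous. Put

$$K(z',z)=\begin{cases}c_1(z')-c_1(z),&m=0,\\[2pt] \frac12\langle\Lambda z+\Lambda z',z'-z\rangle,&m=1.\end{cases}$$

Then (i) holds.

*Step 2. A differential inequality.* Let $z\in B\cap\mathbb R^n$ have $n$ nonzero coordinates. A dot denotes differentiation in a direction $h\in\mathbb R^n$. Put

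$$W_j=c_j^mr_jw_j,\qquad\eta_j=\frac{h_j}{z_j},\qquad\zeta_j=\frac{\dot c_{j+1}}{|z_j|^{q-1}},\qquad\omega_j=\frac{\dot r_j}{r_j}.$$

We claim that, for suitable $\kappa,\gamma>0$ depending only on $q$,

$$Q:=\langle\Lambda'(z)h,h\rangle\ge\gamma\sum_jW_j(\eta_j^2+\omega_j^2).\tag{8}$$

In this step, $C$ denotes constants depending only on $q$. Put

$$a^2=\sum W_j\eta_j^2,\qquad b^2=\sum W_j\mu_j^2\zeta_j^2,\qquad g_j=\mu_j(|\eta_j|+|\zeta_j|).$$

Where $\mu_j>0$, we have $\dot\mu_j=-\zeta_j+(q-1)(1-\mu_j)\eta_j$. Therefore, for all $j$,

$$|\dot\psi_j|\le C\kappa g_j,\qquad\big|\dot\theta_j+6\kappa|z_j|\mu_j\zeta_j\big|\le C\kappa|z_j|\mu_j|\eta_j|.\tag{9}$$

We have $\omega_1=0$ and $\omega_{j+1}-\omega_j=-\dot\theta_j/(1-\theta_j)$. So (7) and (9) give

$$|\omega_j|\le C\kappa\sum_{i<j}w_ig_i/c_i.$$

By (6) and comparison with integrals,

$$\sum_{i<j}w_ic_i^{-3/2}\le2c_j^{-1/2},\qquad\sum_{j>i}w_jc_j^{-1/2}\le2c_i^{1/2}.$$

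Since $c_j^mr_j$ is nonincreasing, the Cauchy–Schwarz inequality yields the Hardy-type estimate

$$\sum_jW_j\omega_j^2\le C\kappa^2\sum_jW_jc_j^{-1/2}\sum_{i<j}w_ic_i^{-1/2}g_i^2\le C\kappa^2\sum_iW_ig_i^2\le C\kappa^2(a^2+b^2).\tag{10}$$

Differentiating $\Lambda$, we get $Q=Q_1+Q_2+mQ_3$, where

$$Q_1=\sum W_j\big((q-1)\psi_j\eta_j^2+\dot\psi_j\eta_j\big),\qquad Q_2=\sum W_j\psi_j\eta_j\omega_j,\qquad Q_3=\sum\dot c_jr_jw_j\psi_j\eta_j.$$

By (9),

$$Q_1\ge q(q-1)a^2-C\kappa a(a+b).$$

Differentiating the recursion for $c_j$ gives

$$r_jw_j\psi_j\eta_j=r_j\dot c_j-r_{j+1}\dot c_{j+1},\qquad\dot c_{n+1}=0.\tag{11}$$

*Case 1: $m=0$.* Use (11), sum by parts, and then use (9) and $\mu_j\ge\mu_j^2$. This gives

$$Q_2=\sum r_{j+1}\dot c_{j+1}(\omega_{j+1}-\omega_j)=-\sum r_j\dot c_{j+1}\dot\theta_j\ge6\kappa b^2-C\kappa ab.$$

*Case 2: $m=1$.* By (10), $Q_2\ge-C\kappa a(a+b)$. By (11),

$$\begin{aligned}Q_3&=\sum r_j\big(\dot c_j^2-(1-\theta_j)\dot c_j\dot c_{j+1}\big)\\&\ge\tfrac12\sum\big(r_j\dot c_j^2-(1-\theta_j)r_{j+1}\dot c_{j+1}^2\big)\\&\ge\tfrac12\sum\theta_jr_{j+1}\dot c_{j+1}^2\ \ge\ \kappa b^2/4.\end{aligned}$$

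The last inequality uses (7) and $r_{j+1}\ge r_j/2$.

In both cases,

$$Q\ge q(q-1)a^2+\kappa b^2/4-C\kappa a(a+b).$$

Since $C\kappa ab\le\kappa b^2/8+2C^2\kappa a^2$, we can fix $\kappa$ so small that $Q\ge(q-1)a^2+\kappa b^2/8$. Together with (10), this proves (8).

*Step 3. Integration.* Let $z,z'\in B$ be finitely supported, and put $h=z'-z$ and $z(\lambda)=z+\lambda h$. Coordinates where both $z$ and $z'$ vanish do not affect the recursions and can be deleted. The remaining coordinates of $z(\lambda)$ are nonzero except for finitely many $\lambda$.

Thus $\lambda\mapsto\langle\Lambda z(\lambda),h\rangle$ is continuous, and off a finite set it is $C^1$ with derivative $Q(\lambda)\ge0$. It follows that $G(z,z')$ equals $\int_0^1(1-\lambda)Q\,d\lambda$ if $m=0$, and $\frac12\int_0^1Q\,d\lambda$ if $m=1$. In either case,

$$G(z,z')\ge\tfrac12\int_0^{1/2}Q(\lambda)\,d\lambda.\tag{12}$$

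Along the segment, $r_j\ge2^{1-j}$ and $c_j\ge w_j$, so

$$W_j\eta_j^2\ge2^{1-j}|z_j(\lambda)|^{2q}h_j^2.$$

Hence (8) and (12) give (ii), which extends to $B\times B$ by continuity.

Suppose now that $z'_j=0$ for $j\ge k$. For such $j$ and $\lambda\le1/2$, we have

$$|\eta_j|\ge1,\qquad w_j(\lambda)\ge2^{-q}w_j(0),\qquad c_j(\lambda)\ge2^{-q-1}c_j(0).$$

Moreover,

$$r_j(0)\le\int_0^{1/2}(2r_j+|\dot r_j|)\,d\lambda\le3\int_0^{1/2}r_j(1+\omega_j^2)\,d\lambda.$$

By (8) and (12), $G(z,z')$ is therefore at least a fixed positive multiple of $\sum_{j\ge k}W_j$, evaluated at $z$.

By (6) and (7), $r_jc_j^{m+1}-r_{j+1}c_{j+1}^{m+1}\le5W_j$. Summing over $j\ge k$, we obtain, for a constant $\gamma'>0$,

$$\sum_{j\ge k}W_j\ge\tfrac15r_kc_k^{m+1},\qquad G(z,z')\ge\gamma'r_kc_k^{m+1}.\tag{13}$$

The first inequality holds for every $z\in B$, and the second extends to every $z\in B$ by continuity.

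*Step 4. Proof of (iii).* By (i) and (ii),

$$\langle\Lambda z-\Lambda z',z-z'\rangle=G(z,z')+G(z',z)\ge0.$$

A variational inequality for a continuous monotone map on a nonempty weakly compact convex set has a solution (Ref. 16). So, given $\|y\|<1/5$, there is $z\in B$ with $\langle\Lambda z-y,z'-z\rangle\ge0$ for all $z'\in B$. Taking $z'=0$ and using (13), we get

$$c_1^{m+1}/5\le\langle\Lambda z,z\rangle<1/5.$$

Hence $\|z\|<1$, and so $\Lambda z=y$.

*Step 5. Proof of (iv).* Put $\epsilon_0=\gamma'/(4q)$, and let $k\in I(z)$ with $y_k\ne0$. Since $|y_k|\le2q\,c_k^mr_k|z_k|^{q-1}$, inequality (13) gives $c_k\le|z_k|^{q-1}/2$. Therefore

$$\theta_k\ge3\kappa|z_k|/4,\qquad|y_k|\le2q\,r_k|z_k|^{(m+1)(q-1)}.$$

By (5) and $|z_k|\le1$, it follows that

$$|y_k|^{d/2}\le C'r_k^{d/2}\theta_k\le C_0\big(r_k^{d/2}-r_{k+1}^{d/2}\big),$$

with constants depending only on $q$ and $d$. The right-hand side telescopes, which proves (iv). □

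### 3.2. Proof of Theorem 3.1

It suffices to treat $X=\ell_q\times\mathbb R^d$, which is isomorphic to $\ell_q$, with $Lp=(0,p)$. Indeed, an example on $X_1$ extends to $X_1\oplus X_2$: take the indicator function of $\{0\}$, or its subdifferential, on the second factor.

*Step 1. A family of monotone maps.* Choose $z^k\in B$, supported in $\{1,\dots,k-1\}$, and $s^k\in\mathbb R^d$ with $|s^k|\le1$. Do this so that every $(z,s)$ with $z\in B$ and $|s|\le1$ is the limit of a subsequence of $\{(z^k,s^k)\}$. Fix $0<\epsilon\le\epsilon_0$ and put

$$u^k=(z^k+\epsilon e^k,s^k),\qquad\Gamma_{kl}=K(z^k,z^l)+\tfrac12(|s^k|^2-|s^l|^2).$$

For $v\in X^*$, the matrix $(\langle v,u^k-u^l\rangle-\Gamma_{kl})_{k,l\le N}$ is skew-symmetric, so the corresponding matrix game has value zero. Hence there is a probability vector $\pi$ such that $\tau^N(v):=\sum_l\pi_lu^l$ satisfies

$$\langle v,u^k-\tau^N(v)\rangle\le\sum_l\Gamma_{kl}\pi_l,\qquad k\le N.\tag{14}$$

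Average (14) over $k$ with the probability vector belonging to another point $v'$. Then interchange $v$ and $v'$ and add. This shows that $\tau^N$ is monotone. If $m=0$, then $\Gamma_{kl}$ has the form $b_k-b_l$, and the same argument gives cyclic monotonicity.

Let $\tau:X^*\to X$ be a cluster point of $\{\tau^N\}$ for pointwise weak convergence. It exists by Tykhonov's compactness theorem. The map $\tau$ is monotone, cyclically so if $m=0$, and it is bounded independently of $\epsilon$.

*Step 2. Singular points.* Let $v=(y,s)$ with $\|y\|<1/5$ and $|s|\le1$. By (iii), choose $z$ with $\Lambda z=y$. Call $v$ *singular* for $\tau$ if

$$\Delta_l:=G(z,z^l)+\tfrac12|s-s^l|^2-\epsilon y_l>0\qquad\text{for every }l.$$

If $\Delta_l\le0$, then $l\in I(z)$ and $|s-s^l|^2\le2\epsilon|y_l|$. So, by (iv),

$$\operatorname{meas}\{s:|s|\le1,\ (y,s)\text{ is not singular}\}\le C\epsilon^{d/2}.\tag{15}$$

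Let $v$ be singular, and let $(z^{k_i},s^{k_i})\to(z,s)$. By (i), the definition of $G$, and $y_{k_i}\to0$, there are numbers $\delta_i\to0$ such that

$$\Gamma_{k_il}\le\langle v,u^{k_i}-u^l\rangle-\Delta_l+\delta_i\qquad\text{for all }l.$$

Insert this in (14), written at $v+h$ with its probability vector $\pi$. For $N\ge k_i$, we get

$$\sum_l\pi_l\Delta_l+\langle h,u^{k_i}-\tau^N(v+h)\rangle\le\delta_i.\tag{16}$$

Identify $e^k$ with $(e^k,0)$. Taking $h=\lambda e^{k_i}$, $\lambda>0$, we obtain

$$\langle e^{k_i},\tau(v+\lambda e^{k_i})\rangle\ge\epsilon-\delta_i/\lambda.\tag{17}$$

Next, fix $j$ and $\delta>0$. Suppose that $\Delta_l\to0$ along some sequence of indices. Since every $\Delta_l$ is positive, these indices tend to infinity. Then $G(z,z^l)\to0$, and $\langle e^j,u^l\rangle\to z_j$ by (ii). As the $u^l$ are bounded, there is consequently a constant $C_{j,\delta}$ with

$$\langle e^j,u^l\rangle\le z_j+\delta+C_{j,\delta}\Delta_l\qquad\text{for all }l.$$

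For $h=\lambda e^j$, inequality (16) gives $\sum\pi_l\Delta_l\le C\lambda+\delta_i$. Average the last display with $\pi$ and pass to $\tau$. Letting $i\to\infty$, then $\lambda\to0$, then $\delta\to0$, we get

$$\limsup_{\lambda\downarrow0}\langle e^j,\tau(v+\lambda e^j)\rangle\le z_j.\tag{18}$$

*Step 3. The example.* Let $\tau_n$ be the map constructed for $\epsilon_n=2^{-n}\epsilon_0$, and put

$$\sigma(v)=\sum_{n\ge1}2^{-n}\tau_n(v/n).$$

This map is monotone, bounded, and everywhere defined. Let $T$ be a maximal monotone extension of $\sigma$, and put $A=T^{-1}$. By monotonicity,

$$\langle h,x\rangle\le\langle h,\sigma(v+\lambda'h)\rangle\qquad\text{for }x\in T(v),\ h\in X^*,\ \lambda'>0.\tag{19}$$

In particular, the domain of $A$ is bounded.

If $m=0$, then $\sigma$ is cyclically monotone. By Rockafellar's theorem (Ref. 17), it is a selection of $\partial g$ for a lower-semicontinuous convex function $g$, which is Lipschitz because $\sigma$ is bounded. In this case we take $T=\partial g$ and $f=g^*$. Then $f$ has bounded domain and $\partial f=A$.

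Fix $y\in\ell_{q'}$ and $R>0$, and let $n$ be large. By (15), the set of $s$ with $|s|\le R$ for which $(y,s)/n$ is not singular for $\tau_n$ has measure at most $Cn^d\epsilon_n^{d/2}$. This tends to zero. So, for almost every $s\in\mathbb R^d$, there is $n$ such that $v/n$ is singular for $\tau_n$, where $v=(y,s)$.

Fix such $v$ and $n$, and let $z,k_i,\delta_i$ be associated with $v/n$ as in Step 2. Take $h=e^{k_i}$ and $0<\lambda'<\lambda$. By (19) and the monotonicity of each summand of $\sigma$,

$$\begin{aligned}\operatorname{dist}(\sigma(v+\lambda h),T(v))&\ge\langle h,\sigma(v+\lambda h)-\sigma(v+\lambda'h)\rangle\\&\ge2^{-n}\Big\langle h,\tau_n\Big(\frac{v+\lambda h}n\Big)-\tau_n\Big(\frac{v+\lambda'h}n\Big)\Big\rangle.\end{aligned}$$

Letting $\lambda'\to0$ and using (17) and (18), we obtain

$$\operatorname{dist}(\sigma(v+\lambda e^{k_i}),T(v))\ge2^{-n}(\epsilon_n-n\delta_i/\lambda-z_{k_i}).$$

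Choose $\lambda_i>0$ with $\lambda_i\to0$ and $\delta_i/\lambda_i\to0$, and put $x_i=\sigma(v+\lambda_ie^{k_i})$. Since $z_{k_i}\to0$, we have

$$\operatorname{dist}(v,Ax_i)\le\lambda_i\to0,\qquad\liminf_i\operatorname{dist}(x_i,A^{-1}v)\ge2^{-n}\epsilon_n>0.$$

So the inclusion $v\in Ax$ is ill-posed at almost every point $v$ of every translate of $L(\mathbb R^d)$. This proves (b).

If $m=0$, the subgradient inequality and the boundedness of $\operatorname{dom}f$ show that $\{x_i\}$ is a minimizing sequence for $f-v$. This proves (a). □

## 4. Fixed-Point Problems and Applications

### 4.1. Fixed-Point Problems

Suppose that the norms of $X$ and $X^*$ are Fréchet differentiable away from the origin and locally uniformly rotund, as in $\ell_q$ and $L_r$. By Theorem 2.2 of Ref. 2, a parametrized maximal monotone inclusion is then well-posed by perturbations if and only if the fixed-point problem for its resolvents, of any fixed order, is. Hence Theorems 2.2 and 3.1(b) hold for these fixed-point problems as well.

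In Hilbert space, the three classes of problems compare as follows.

**Corollary 4.1.** Let $X$ be an infinite-dimensional Hilbert space.

(a) For each one-parameter family satisfying (H1)–(H3), a residual set of perturbations $y\in U$ makes every member well-posed by perturbations.

(b) There is a two-parameter family of convex minimization problems, satisfying (H1)–(H3), in which almost every member is ill-posed under any given linear perturbation.

(c) There are a maximal monotone operator $A$ with bounded domain and a vector $b$ such that, for every $y\in X$ and almost every $p\in\mathbb R$, neither of the problems

$$y+pb\in Ax,\qquad x=(I+A)^{-1}(x+y+pb)$$

is well-posed by perturbations.

**Remark 4.1.** The space $L_r(0,1)$, $1<r<\infty$, contains complemented copies of $\ell_2$ and $\ell_r$. So, for $d\ge1$, the conclusion of Theorem 2.1 holds there for all families satisfying (H1)–(H3) if and only if $d=1$ and $r<3$.

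### 4.2. Applications

In both examples, $X$ is a Hilbert space.

**Example 4.1. Nearest Points.** Let $C\subset X$ be nonempty and closed, and let $b\in X$. Apply Theorem 2.1 to the function equal to $\|x\|^2/2-p\langle b,x\rangle$ on $C$ and to $+\infty$ elsewhere. For a residual set of $y$, every point of the line $y+\mathbb Rb$ has a nonempty compact set of nearest points in $C$. Stechkin's theorem (Ref. 18) gives the existence of nearest points for a residual set of individual points.

**Example 4.2. Staircase Proximal Method.** Let $d=1$, assume (H1)–(H3), and let each $\tilde f(\cdot,p)$ be convex. Fix $y$ in the residual set of Theorem 2.1. Take any $p_n\to p\in P$ and positive numbers $\epsilon_n\to0$. At stage $n$, iterate the proximal map of $\tilde f(\cdot,p_n)-y$ until a point $x_n$ is moved by at most $\epsilon_n$.

Since $S(p)$ is bounded, Theorems 2.1 and 2.2 and Section 4.2 of Ref. 2 show that every stage terminates and that $\operatorname{dist}(x_n,S(p))\to0$. The same $y$ serves all limits $p$ and all approximating sequences.

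## 5. Conclusions

In $\ell_q$, $1<q<\infty$, and for the classes of families in Section 2, we have determined how many parameters a single linear perturbation can handle. The condition is $d(q-1)<2$ for well-posedness of all the minimization problems in a family. It is $d(q-1)<1$ for well-posedness of almost all the monotone inclusions, or of the fixed-point problems for their resolvents. Both strict inequalities are necessary, even for the almost-everywhere statement. We do not know whether "almost every" can be replaced by "every" in Theorem 2.2.
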